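\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{repeated}{Theorem \ref{ther:main} (repeated)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\JK}{\hat{J}_{\textrm{Kernel-WIS}}}
\newcommand{\JV}{\hat{J}_{\textrm{VIS}}}

\title{An elementary consistency proof for kernel weighted importance sampling in contextual bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article gives a short, self-contained proof that the Kernel-WIS estimator of Spear, Komorowski, Pope and Moodie converges almost surely to the value of the evaluation policy, uniformly over their whole range of bandwidths. The existing proof rests on a kernel regression theorem derived from Talagrand's inequality and chaining. These tools are replaced by the identity $(1+x)(1-y)+(1-x)(1+y)=2(1-xy)$ and Markov's inequality. The proof needs no smoothness of the state density, no compact support and no upper bound on the importance weights.
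\end{abstract}

\section{Introduction}
In off-policy evaluation (OPE) for contextual bandits, the value $J=\E_{P_{\pi_{e}}}[R]$ of an evaluation policy $\pi_{e}$ is estimated from data collected by a logging policy $\pi_{l}$. The data are independent copies $(S_{i},A_{i},R_{i})$ of a state $S\in\mathbb{R}^{d}$, an action $A$ and a reward $R$, with density $p_{S}(s)p_{\pi_{l}}(a|s)p_{R}(r|a,s)$. Expectations without a subscript refer to this law. Given a model $\pi_{\beta}$ of the logging policy, the importance weight is $W=p_{\pi_{e}}(A|S)/p_{\pi_{\beta}}(A|S)$. If $\pi_{\beta}=\pi_{l}$ and positivity holds (i.e., $p_{\pi_{l}}>0$ wherever $p_{\pi_{e}}>0$), integrating over the action gives:
\begin{equation}\label{equ:weights}
	\E[W|S]=1, \qquad \E[WR]=J.
\end{equation}
The vanilla importance sampling (VIS) estimator, $\JV=\frac{1}{n}\sum_{i=1}^{n}W_{i}R_{i}$, is thus consistent by the strong law of large numbers. Weighted importance sampling (WIS) divides $\JV$ by the average weight. The Kernel-WIS estimator of \citet{spear2026} instead divides each term by a kernel average of the weights at nearby states. Their main theorem states that the resulting estimator is still consistent.

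\subsection{Why a simpler proof?}
The kernel average in Kernel-WIS is a Nadaraya--Watson regressor, and \citet{spear2026} control it with a general result from that literature. Much less is needed. By equation \ref{equ:weights}, the numerator and denominator of the regressor are sums of non-negative terms with \emph{exactly the same mean}. It suffices that each has a small relative error at most of the observed states. There is no bias to analyse and no rate to establish.

\subsection{Related work}

\subsubsection{Consistency of Kernel-WIS}
The proof of \citet{spear2026} appears to be the only one in the literature. Its central step is corollary 2 of \citet{einmahl2005}. That result combines Talagrand's concentration inequality, a moment bound based on chaining and the Hoffmann-J{\o}rgensen inequality, dyadic blocking in both the sample size and the bandwidth, and an analysis of the bias. It covers states in a fixed compact set. It also assumes a joint Lebesgue density for $(W,S)$, which does not exist when the action space is finite.

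\subsubsection{Relative deviation bounds}
Uniform bounds on relative errors are classical, as is consistency of kernel estimators with data dependent bandwidths \citep{nolan1989}. In particular, the \emph{statement} of the one lemma used here (lemma \ref{lem:relative}) is not new: it follows from the ratio inequalities of \citet{haussler1992} and \citet{pollard1995}. Swapping observations with a second sample goes back to \citet{vapnik1971}, and \citet{catoni2004} performs the swaps inside an exponential moment. The closest argument is that of \citet{portier2026}, who treats VC-subgraph classes and kernel density estimators using a convexity lemma, Jensen's inequality and a sub-Gaussian bound. His calculation for sets containing no observation amounts to equation \ref{equ:swap} below, for indicator functions and $t=-1$.

Products of linear factors are a familiar substitute for exponentials in estimation by betting \citep{waudby2024}. Two further devices are borrowed from nonparametric regression: Lebesgue differentiation in place of smoothness \citep{devroye1981}, and the reduction of integrable responses to bounded ones \citep{stone1977}.

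\subsection{Contributions}
The contribution of this work is a complete proof of the consistency theorem from Markov's inequality, the Borel--Cantelli lemma, the strong law and Lebesgue's differentiation theorem. No concentration inequality or empirical process result is quoted. There are two simplifications:
\begin{itemize}
	\item The numerator and denominator are compared with their common mean, in relative terms. This treats all bandwidths at once and removes the blocking and the bias analysis;
	\item Both tails of the relative error are obtained from a single product of linear factors. Its average over swaps and its expectation over the second sample are computed exactly, so the convexity and sub-Gaussian estimates of earlier elementary arguments are also removed.
\end{itemize}

\section{Methods}

\subsection{Kernel WIS estimator}
For a kernel $K$ on $\mathbb{R}^{d}$, a state $s$ and a bandwidth $h>0$, let $k_{s,h}(x)=K((s-x)h^{-1/d})$. The estimator is:
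\begin{equation}\label{equ:kwis}
	\JK(h)=\frac{1}{n}\sum_{i=1}^{n}\frac{W_{i}R_{i}}{\hat{m}_{n,h}(S_{i})},
	\qquad
	\hat{m}_{n,h}(s)=\frac{\sum_{j=1}^{n}k_{s,h}(S_{j})W_{j}}{\sum_{j=1}^{n}k_{s,h}(S_{j})},
\end{equation}
with $\hat{m}_{n,h}(s)=1$ if its denominator vanishes.\footnote{The theorem displayed by \citet{spear2026} has $w_{i}$ in the inner sum and writes the limit as $\E[R]$. Their definition of the estimator and their proof show that $w_{j}$ and $\E_{P_{\pi_{e}}}[R]$ are intended. The scaling of $h$ is that of their appendix.}

\subsection{Theoretical results}
Let $\mathcal{K}=\{k_{s,h}:s\in\mathbb{R}^{d},h>0\}$. The assumptions on the kernel are:
\begin{enumerate}
	\item[A1.] $K$ is measurable, $0\leq K\leq\kappa<\infty$ and $\int K=1$;
	\item[A2.] There are $C,\nu>0$ such that, for every probability measure $Q$ and $0<\epsilon<1$, at most $C\epsilon^{-\nu}$ balls of $L_{2}(Q)$-radius $\kappa\epsilon$ are needed to cover $\mathcal{K}$;
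	\item[A3.] Every member of $\mathcal{K}$ is the pointwise limit of a sequence from a fixed countable subclass.
\end{enumerate}
The assumptions on the data are:
\begin{enumerate}
	\item[A4.] $S$ has a Lebesgue density $f$;
	\item[A5.] $W\geq w_{\min}>0$ and $R\in[0,1]$ almost surely;
	\item[A6.] $\pi_{\beta}=\pi_{l}$ and positivity holds, so that equation \ref{equ:weights} is valid.
\end{enumerate}
All of these are assumed by \citet{spear2026}, as detailed in table \ref{tbl:assumptions}. Theorem \ref{ther:main} therefore contains their theorem 1, together with the uniformity in $h$ that appears in their proof. It is proved in appendix \ref{sec:appendix}.

\begin{theorem}[Asymptotic consistency of Kernel-WIS]\label{ther:main}
Suppose A1 to A6 hold, and let $0<a_{n}<b_{n}$ satisfy $b_{n}\rightarrow 0$ and $na_{n}/\log n\rightarrow\infty$. Then:
\begin{align*}
	\sup_{a_{n}\leq h\leq b_{n}}\big|\JK(h)-J\big|\xrightarrow{a.s.}0.
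\end{align*}
\end{theorem}

\subsection{Bandwidth selection}
Since the convergence is uniform, the bandwidth may be selected from $[a_{n},b_{n}]$ by any rule. This includes cross-validation on the same data that are used for evaluation.

\section{Limitations}
The argument is designed for consistency and does not recover the sharp rates of \citet{einmahl2005}. As in the original theorem, the policies are fixed, the propensity model is correct and the weights are bounded away from zero. In particular, the analysis does not explain the empirical gains that \citet{spear2026} report under misspecified behaviour policies.

\section{Conclusion}
Kernel-WIS is consistent because, at most observed states, it normalises by a ratio of two sums whose common mean is much larger than $\log n$. One algebraic identity shows that all such sums are simultaneously close to their means. The estimator then has the same limit as vanilla importance sampling.

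\appendix

\section{Theoretical results}\label{sec:appendix}
Table \ref{tbl:assumptions} matches the original assumptions to those used here. The theorem is then restated and proved, after one supporting lemma.

\begin{table}[ht]
	\centering
	\caption{The table lists the assumptions of \citet{spear2026} and the part of each that is used. Assumptions 2 and 3 are spelled out as in \citet{einmahl2005}, where they originate.}
	\label{tbl:assumptions}
	\medskip
	\begin{tabular}{cp{0.5\linewidth}p{0.33\linewidth}}
		\toprule
		\# & Assumption & Part used \\
		\midrule
		1, 5 & Bounded, non-negative, normalised kernel & A1 \\
		2 & Polynomial covering numbers & A2 \\
		3 & Pointwise measurability & A3 \\
		4 & Compactly supported kernel & None \\
		6 & State density, Lipschitz and positive on a compact set & Existence of the density (A4) \\
		7 & Weights bounded below, and above on that set & The lower bound (A5) \\
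		8 & Rewards in $[0,1]$ & A5 \\
		9 & Correct propensity model (with positivity, a standing assumption) & A6 \\
		\bottomrule
	\end{tabular}
\end{table}

\begin{repeated}
Under A1 to A6, if $0<a_{n}<b_{n}\rightarrow0$ and $na_{n}/\log n\rightarrow\infty$, then almost surely $\sup_{a_{n}\leq h\leq b_{n}}|\JK(h)-J|\rightarrow0$.
\end{repeated}

\begin{lemma}[Relative error of kernel sums]\label{lem:relative}
Suppose A1 to A3 hold and $na_{n}/\log n\rightarrow\infty$. Let $(X_{j},Y_{j})_{j\geq1}$ be i.i.d.\ in $\mathbb{R}^{d}\times[0,M]$, where $0<M<\infty$. Write $\hat{\mu}(k)=\frac{1}{n}\sum_{j=1}^{n}Y_{j}k(X_{j})$ and $\mu(k)=\E[Y_{1}k(X_{1})]$. Then:
\begin{align*}
	\sup_{k\in\mathcal{K}}\frac{|\hat{\mu}(k)-\mu(k)|}{\mu(k)+a_{n}}\xrightarrow{a.s.}0.
\end{align*}
\end{lemma}

\begin{proof}
By A3 and bounded convergence, $k$ may be restricted to a countable subclass, so all suprema below are measurable. After dividing $Y_{j}$ and $a_{n}$ by $M\kappa$, it may be assumed that $Y_{j}\leq1/\kappa$. The vector $V(k)=(Y_{j}k(X_{j}))_{j=1}^{2n}$ then lies in $[0,1]^{2n}$.

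Fix $t$ with $0<|t|\leq\frac{1}{2}$ and, for $v\in[0,1]^{2n}$, define:
\begin{align*}
	F(v)=\prod_{j=1}^{n}(1+tv_{j})(1-tv_{n+j}).
\end{align*}
Let $\sigma$ swap coordinates $j$ and $n+j$ with probability $\frac{1}{2}$, independently for each $j\leq n$. The identity $(1+x)(1-y)+(1-x)(1+y)=2(1-xy)$ gives:
\begin{equation}\label{equ:swap}
	\E_{\sigma}F(\sigma v)=\prod_{j=1}^{n}(1-t^{2}v_{j}v_{n+j})\leq1.
\end{equation}

Hold the data fixed, and apply A2 to the empirical measure $Q$ of $X_{1},\dots,X_{2n}$ with $\epsilon=1/(2n)$. This yields at most $C(2n)^{\nu}$ centres $g$, which may be clipped to $[0,\kappa]$, such that every $k$ has a centre with:
\begin{align*}
	\|V(k)-V(g)\|_{1}\leq\frac{2n}{\kappa}\|k-g\|_{L_{2}(Q)}\leq1.
\end{align*}
The partial derivatives of $\log F$ lie in $[-1,1]$, so $F(\sigma V(k))\leq eF(\sigma V(g))$ for every $\sigma$. By equation \ref{equ:swap}:
\begin{align*}
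	\E_{\sigma}\sup_{k}F(\sigma V(k))\leq e\sum_{g}\E_{\sigma}F(\sigma V(g))\leq eC(2n)^{\nu}.
\end{align*}
Swapping observations preserves the law of the data, so $\E\sup_{k}F(V(k))$ obeys the same bound. Moving the expectation over the last $n$ observations inside the supremum can only decrease it, and thus:
\begin{align*}
	\E\Bigg[\sup_{k}\,\big(1-t\mu(k)\big)^{n}\prod_{j=1}^{n}\big(1+tY_{j}k(X_{j})\big)\Bigg]\leq eC(2n)^{\nu}.
\end{align*}

By Markov's inequality and the Borel--Cantelli lemma, this supremum is almost surely at most $n^{\nu+2}$ for all large $n$. Take logarithms, using $\log(1+x)\geq x-x^{2}$ for $|x|\leq\frac{1}{2}$ and $v^{2}\leq v$ for $v\in[0,1]$. For all large $n$, simultaneously for all $k$:
\begin{align*}
	t(\hat{\mu}-\mu)-t^{2}(\hat{\mu}+\mu)\leq\frac{(\nu+2)\log n}{n}\leq t^{2}a_{n}.
\end{align*}
Applying this with both signs of $t$ gives:
\begin{align*}
	|\hat{\mu}-\mu|\leq|t|(\hat{\mu}+\mu+a_{n})\leq\tfrac{1}{2}|\hat{\mu}-\mu|+2|t|(\mu+a_{n}).
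\end{align*}
The supremum in the lemma is therefore eventually at most $4|t|$. Taking $|t|=\frac{1}{2},\frac{1}{3},\dots$ completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{ther:main}]
Steps 1 to 3 give the whole proof for bounded weights, which is the case treated in the proof of \citet{spear2026}. Their assumption 7, as stated, bounds the weights only on a compact set of states, so step 4 removes the bound.

\medskip\noindent\emph{Step 1: most states have enough kernel mass.}
Let $\mu_{s,h}=\E[k_{s,h}(S)]$ and, for integers $L\geq1$, define the increasing sets:
\begin{align*}
	G_{L}=\{s: f(s)\leq L \textrm{ and } \mu_{s,h}\geq h/L \textrm{ for all } 0<h\leq1/L\}.
\end{align*}
These are measurable since $s\mapsto\mu_{s,h}$, a convolution of a bounded and an integrable function, is continuous. Choose a ball $B$ centred at the origin with $\int_{B}K\geq\frac{1}{2}$. Then:
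\begin{align*}
	\frac{\mu_{s,h}}{h}=\int K(u)f(s-h^{1/d}u)\,du\geq\frac{f(s)}{2}-\kappa\int_{B}|f(s-h^{1/d}u)-f(s)|\,du.
\end{align*}
Lebesgue's differentiation theorem states that, for integrable $f$ and almost every $s$, the last integral tends to $0$ as $h\rightarrow0$. Since $0<f(S)<\infty$ almost surely, $P(S\in G_{L})\rightarrow1$ as $L\rightarrow\infty$.

\medskip\noindent\emph{Step 2: the normaliser tends to $1$ at these states.}
Fix $L$. The claim is that:
\begin{equation}\label{equ:delta}
	\Delta_{n}:=\sup_{a_{n}\leq h\leq b_{n}}\frac{1}{n}\sum_{i=1}^{n}\ind(S_{i}\in G_{L})\,|\hat{m}_{n,h}(S_{i})-1|\xrightarrow{a.s.}0.
\end{equation}
Once $b_{n}\leq1/L$, every $s\in G_{L}$ and $h\in[a_{n},b_{n}]$ satisfy $a_{n}\leq h\leq L\mu_{s,h}$. Hence, for any bounded non-negative function $Y$ of an observation, lemma \ref{lem:relative} gives:
\begin{equation}\label{equ:local}
	\frac{1}{n}\sum_{j=1}^{n}Y_{j}k_{s,h}(S_{j})=\E[Yk_{s,h}(S)]+o(1)\,\mu_{s,h},
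\end{equation}
almost surely and uniformly over these $s$ and $h$. If $W$ is bounded, take $Y=W$ and $Y=1$. Since $\E[W|S]=1$, the right hand side is $(1+o(1))\mu_{s,h}$ in both cases. The ratio $\hat{m}_{n,h}(s)$ thus tends to $1$ uniformly, which proves equation \ref{equ:delta} for bounded weights.

\medskip\noindent\emph{Step 3: comparison with vanilla importance sampling.}
Both $\hat{m}_{n,h}$ and $1=\E[W]$ are at least $w_{\min}$, so $|1/\hat{m}_{n,h}-1|\leq\min(1,|\hat{m}_{n,h}-1|)/w_{\min}$. Separating the terms with $S_{i}\in G_{L}$ and $W_{i}\leq L$ from the others:
\begin{align*}
	w_{\min}\sup_{a_{n}\leq h\leq b_{n}}\big|\JK(h)-\JV\big|\leq L\Delta_{n}+\frac{1}{n}\sum_{i=1}^{n}W_{i}\ind(S_{i}\notin G_{L}\textrm{ or }W_{i}>L).
\end{align*}
By equation \ref{equ:delta} and the strong law, the right hand side converges almost surely to $\E[W\ind(S\notin G_{L}\textrm{ or }W>L)]$. This tends to $0$ as $L\rightarrow\infty$, by step 1 and dominated convergence. Since $\JV\rightarrow J$ almost surely, the theorem follows whenever equation \ref{equ:delta} holds for every $L$.

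\medskip\noindent\emph{Step 4: equation \ref{equ:delta} for unbounded weights.}
For an integer $M\geq1$, let $T=\min(W,M)$ and write:
\begin{align*}
	W-1=(T-\E[T|S])+Z, \qquad Z=(W-T)-\E[W-T|S].
\end{align*}
Apply equation \ref{equ:local} with $Y=T$, $Y=\E[T|S]$ and $Y=1$. Uniformly over $s\in G_{L}$ and $h\in[a_{n},b_{n}]$, the kernel average of $T-\E[T|S]$ tends to $0$, and eventually $\sum_{j}k_{s,h}(S_{j})\geq nh/(2L)$. Bounding the kernel average of $Z$ by that of $|Z|$ and exchanging the order of summation:
\begin{align*}
	\Delta_{n}\leq o(1)+\Bigg(\frac{2L}{n}\sum_{j=1}^{n}|Z_{j}|\Bigg)\sup_{x\in\mathbb{R}^{d},\,h\geq a_{n}}\frac{1}{nh}\sum_{i=1}^{n}\ind(S_{i}\in G_{L})\,k_{S_{i},h}(x).
\end{align*}
Each term of the last sum has mean at most $Lh$, because $f\leq L$ on $G_{L}$. Moreover $k_{S_{i},h}(x)=k_{-x,h}(-S_{i})$, so lemma \ref{lem:relative} applies with $(X_{i},Y_{i})=(-S_{i},\ind(S_{i}\in G_{L}))$. It shows that the supremum is eventually at most $2L$. By the strong law, almost surely:
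\begin{align*}
	\limsup_{n\rightarrow\infty}\Delta_{n}\leq4L^{2}\,\E|Z|\leq8L^{2}\,\E[W-\min(W,M)].
\end{align*}
Since $\E[W]=1$, letting $M\rightarrow\infty$ proves equation \ref{equ:delta}.
\end{proof}

\begin{thebibliography}{11}

\bibitem[Catoni(2004)]{catoni2004}
O.~Catoni.
\newblock Improved Vapnik Cervonenkis bounds.
\newblock arXiv:math/0410280, 2004.

\bibitem[Devroye(1981)]{devroye1981}
L.~Devroye.
\newblock On the almost everywhere convergence of nonparametric regression function estimates.
\newblock \emph{The Annals of Statistics}, 9(6):1310--1319, 1981.

\bibitem[Einmahl and Mason(2005)]{einmahl2005}
U.~Einmahl and D.~M. Mason.
\newblock Uniform in bandwidth consistency of kernel-type function estimators.
\newblock \emph{The Annals of Statistics}, 33(3):1380--1403, 2005.

\bibitem[Haussler(1992)]{haussler1992}
D.~Haussler.
\newblock Decision theoretic generalizations of the PAC model for neural net and other learning applications.
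\newblock \emph{Information and Computation}, 100(1):78--150, 1992.

\bibitem[Nolan and Marron(1989)]{nolan1989}
D.~Nolan and J.~S. Marron.
\newblock Uniform consistency of automatic and location-adaptive delta-sequence estimators.
\newblock \emph{Probability Theory and Related Fields}, 80:619--632, 1989.

\bibitem[Pollard(1995)]{pollard1995}
D.~Pollard.
\newblock Uniform ratio limit theorems for empirical processes.
\newblock \emph{Scandinavian Journal of Statistics}, 22(3):271--278, 1995.

\bibitem[Portier(2026)]{portier2026}
F.~Portier.
\newblock A uniform relative deviation inequality for VC-subgraph classes.
\newblock arXiv:2607.11719, 2026.

\bibitem[Spear et~al.(2026)]{spear2026}
J.~Spear, M.~Komorowski, R.~Pope and E.~E.~M. Moodie.
\newblock Kernel weighted importance sampling for off-policy evaluation in contextual bandits.
\newblock arXiv:2607.15067, 2026.

\bibitem[Stone(1977)]{stone1977}
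C.~J. Stone.
\newblock Consistent nonparametric regression.
\newblock \emph{The Annals of Statistics}, 5(4):595--620, 1977.

\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971}
V.~N. Vapnik and A.~Ya. Chervonenkis.
\newblock On the uniform convergence of relative frequencies of events to their probabilities.
\newblock \emph{Theory of Probability and its Applications}, 16(2):264--280, 1971.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024}
I.~Waudby-Smith and A.~Ramdas.
\newblock Estimating means of bounded random variables by betting.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 86(1):1--27, 2024.

\end{thebibliography}

\end{document}
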